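# Sampling Dependency Trees Without Replacement in Nearly Linear Time per Tree

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms that sample dependency trees without replacement choose the parents of the words from left to right. The fastest of them, by Stanojević (2022), needs $O(kn^3)$ time for $k$ trees over $n$ words. We ask whether anything can be gained by visiting the words in a different order. We prove that every weighted graph has a single word order in which each of the $k$ best trees has only polylogarithmically many arcs leaving any prefix. Using this order, we sample $k$ trees without replacement in $\tilde O(n^3+kn)$ expected time. The sampler is exact, accepts arbitrary non-negative weights and respects the single-root constraint. Up to logarithmic factors, each additional tree costs no more than writing it down.

## 1 Introduction

A graph-based parser defines a distribution over the dependency trees of a sentence. After training, a few trees often hold nearly all of the probability, so independent samples keep repeating them. Sampling without replacement (SWOR) removes each tree from the distribution once it has been drawn.

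A fast sampler with replacement does not solve this problem. Rejecting repetitions is correct, but the probability of the unseen trees can be arbitrarily small. In fact, as the distribution is sharpened, SWOR turns into listing the best trees in order.

Zmigrod et al. (2021b) gave the first SWOR algorithm for dependency trees, with runtime $O(kn^3+k^2n)$. Stanojević (2022) improved this to $O(kn^3)$ by writing the distribution as an auto-regressive model over the words. That approach is used in SynJax (Stanojević and Sartran, 2023), and we know of no better published bound. It updates an $n\times n$ matrix $n$ times per tree. Even one such update per tree would cost $kn^2$ in total, while the output has size $kn$.

The auto-regressive model is valid for any order of the words, but previous work makes no use of this freedom. Our contributions are: (i) a word order in which all of the best trees have few arcs leaving every prefix (Theorem 1), (ii) a way to condition on such a prefix in nearly linear time, and (iii) an unbiased SWOR algorithm with expected runtime $\tilde O(n^3+kn)$ (Theorem 2). Here $\tilde O$ hides powers of $\log(nk)$. None of the bounds depends on the weights.

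## 2 Distributions over Dependency Trees

The nodes are $V=\{0,\dots,n\}$, where $0$ is ROOT and the other $n\ge2$ nodes are words. An **arc** $(a,b)$ attaches the word $a$ to the parent $b$. We direct it from $a$ to $b$, so that paths lead towards ROOT, and call $a$ its *tail*. It *leaves* a set $X$ if $a\in X$ and $b\notin X$. Each arc has a weight $\phi(a,b)\ge0$, and arcs of weight zero are treated as absent.

A **spanning tree**, or simply a tree, has one arc out of every word and no cycles. A **dependency tree** is a tree with exactly one arc into ROOT. The two sets of trees are $T$ and $D$, and we assume $|D|\ge k$. We write $\mathrm{out}_t(X)$ for the number of arcs of $t$ that leave $X$.

The **weight** of a tree is $\phi(t)=\prod_{e\in t}\phi(e)$. Its **rank** is the number of $t'\in T$ with $\phi(t')\ge\phi(t)$. Its **excess** is $\gamma(t)=\log(\phi(t^*)/\phi(t))$, where $t^*$ is a tree of maximum weight.

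The **width** of a tree depends on an order of the words. With the words renumbered $1,\dots,n$ in that order, it is
$$\max_j\ |\{(a,b)\in t: a\le j<b\}|.$$
This is the directed cutwidth of the order.

A SWOR algorithm is **unbiased** if each output, given the earlier ones, is drawn from the remaining trees of $D$ with probability proportional to $\phi$.

**The root constraint** is handled by reweighting, as Stanojević and Cohen (2021) do for decoding. Let $\phi_{\min}$ and $\phi_{\max}$ be the extreme positive arc weights. Multiply the weight of every arc into ROOT by $\eta=(\phi_{\min}/\phi_{\max})^n(n+1)^{-n}$, which preserves the distribution on $D$. There are fewer than $(n+1)^n$ trees, so afterwards
$$\sum_{t'\in T\setminus D}\phi(t')<(n+1)^n\eta^2\phi_{\max}^n=\eta\,\phi_{\min}^n\le\phi(t)\quad\text{for every }t\in D.\tag{1}$$
Our results also cover unconstrained spanning trees: turn ROOT into a word whose only arc leads to a new ROOT.

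**Runtime** counts exact arithmetic operations, comparisons, logarithms and uniform random reals at unit cost.

## 3 Previous Work on Spanning Trees

### 3.1 Counting and Sampling

For a weighted graph on $m$ nodes, the Matrix-Tree Theorem (Tutte, 1984) gives the total weight of its trees in $O(m^3)$ time. A tree can be sampled exactly in the same time (Colbourn et al., 1996; the weighted version is in Zmigrod et al., 2021b). We also use the weighted formula of Cayley (1889). For trees on $\{0,\dots,m\}$ rooted at $0$, it states that
$$\sum_{t}\ \prod_{(a,b)\in t}q_b=q_0(q_0+\dots+q_m)^{m-1}.\tag{2}$$

For undirected graphs, Anari et al. (2022) obtain approximate samples with replacement in $\tilde O(n)$ time each after preprocessing. Durfee et al. (2017) sample an undirected tree by eliminating nodes and lifting a tree of the smaller graph. Section 5 uses a directed form of this lifting idea. The effect of the elimination on directed tree weights is also studied by Alberici et al. (2026).

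### 3.2 The Chu–Liu–Edmonds Algorithm

The algorithm of Chu and Liu (1965) and Edmonds (1967) finds $t^*$ in $O(n^3)$ time by contracting cycles. We need the certificate that it produces. This is a family of sets of words, called *blossoms*, that contains all singletons and in which any two sets are nested or disjoint. Each blossom $B$ has a number $y_B$, with $y_B\ge0$ if $|B|>1$, such that:

1. Every arc has reduced cost $r(e)=-\log\phi(e)-\sum_{B:\,e\text{ leaves }B}y_B\ge0$. Arcs with $r(e)=0$ are called *tight*.
2. The maximal blossoms properly contained in a non-singleton blossom, called its *children*, are joined in a directed cycle by tight arcs.
3. The tree $t^*$ consists of tight arcs and leaves every blossom exactly once. In particular, every blossom is connected in $t^*$.

Summing over the arcs of a tree gives
$$\gamma(t)=\sum_{e\in t}r(e)+\sum_{|B|>1}y_B\,(\mathrm{out}_t(B)-1),\tag{3}$$
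where every term is non-negative.

### 3.3 Listing Trees

Zmigrod et al. (2021a) list the $k$ best dependency trees in $O(kn^2)$ time. For unweighted graphs, Gawrychowski and Knapik (2026) list all trees in optimal time. They show that a graph with few trees, once its forced and useless arcs are eliminated, consists of a few bidirected chains. This is the closest structural result to Theorem 1 that we know. In our setting the graph may be complete, and only the number of *good* trees is small.

## 4 A Word Order for the Best Trees

Good trees need not resemble each other. Suppose each word may attach to its neighbours with weight $1$, and the two end words may also attach to ROOT with weight $1/2$. The two best trees are then opposite chains with no arc in common. Nevertheless, one order always suits all good trees at once.

**Theorem 1.** *Given $\Delta>0$, an order of the words with the following property can be computed in $O(n^3)$ time. If at most $K$ trees have excess at most $\Delta$, then every tree with rank at most $K$ and excess at most $2\Delta$ has width $O(\log^2 n\,\log^2 2K)$.*

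In §4.1–4.4 we assume that at most $K$ trees have excess at most $\Delta$, and we fix a tree $t$ as in the theorem. The construction will depend on neither $t$ nor $K$. Put $\ell=\lfloor\log_2K\rfloor+1$ and $L=\lfloor\log_2n\rfloor+1$.

### 4.1 Completing Partial Trees

**Lemma 1.** *Let $U$ be a blossom or $V$. Let $Q\subseteq U$ be non-empty, with $0\in Q$ if $U=V$. The nodes of $U\setminus Q$ can be given tight arcs inside $U$ so that following them always leads to $Q$. Moreover, a blossom $B\subseteq U$ is left by none of these arcs if it meets $Q$, and by exactly one otherwise.*

*Proof.* We use induction on $|U|$; singletons are trivial. Regard $\{0\}$ and the maximal blossoms as the children of $V$.

To a child $U'$ that meets $Q$, apply the induction hypothesis with $Q\cap U'$. Give any other child its outgoing cycle arc, or its outgoing arc of $t^*$ if $U=V$. If that arc has tail $a$, apply the hypothesis to the child with the set $\{a\}$.

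The arcs lead from child to child until they reach one that meets $Q$, and then they lead to $Q$. No new arc leaves $U$. For $B$ inside a child that meets $Q$, the count follows by induction. For $B$ inside another child, the unique leaving arc is the arc out of $a$ if $a\in B$, and is supplied by induction if $a\notin B$. ∎

**Lemma 2.** *For every blossom $C$, the arcs of $t$ that leave $C$ are covered by at most $\ell$ directed paths of $t$.*

*Proof.* Among the tails of these arcs, let $a_0,\dots,a_m$ be those with no other such tail as a descendant in $t$. Their paths to ROOT cover all the arcs in question.

For $I\subseteq\{1,\dots,m\}$, let $Q_I$ be the set of nodes on the paths to ROOT from $a_0$ and from the $a_i$ with $i\in I$. Keep the arcs of $t$ on $Q_I$, and complete them to a tree by Lemma 1 with $U=V$. No term of (3) increases, so the new tree weighs at least $\phi(t)$.

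If $i\ge1$ and $i\notin I$, then $a_i\notin Q_I$. Its new arc stays in $C$, because $C$ meets $Q_I$. Hence the $2^m$ trees are distinct, which gives $2^m\le K$ and $m+1\le\ell$. ∎

### 4.2 Heights, Pieces and Jumps

Fix a word $o$. The **height** $h(v)$ of a node $v\ne o$ is the sum of $y_B$ over the non-singleton blossoms that contain $o$ but not $v$. Set $h(o)=-\infty$ and
$$C(\theta)=\{v:h(v)\le\theta\}.$$
As $\theta$ grows, $C(\theta)$ starts as $\{o\}$ and ends as $V$. In between, it equals each non-singleton blossom $B\ni o$ on an interval of length $y_B$. By (3), every bounded interval $J$ therefore satisfies
$$\sum_{(a,b)\in t}\big|[h(a),h(b))\cap J\big|=\int_J\mathrm{out}_t(C(\theta))\,d\theta\le|J|+2\Delta.\tag{4}$$
Taking $|J|=\Delta$ gives the following fact.

**(C)** *For each $\theta$, at most three arc-disjoint paths of $t$ start at height at most $\theta$ and end above $\theta+\Delta$.*

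The **atoms** are $\{0\}$, $\{o\}$, and the maximal blossoms among those that avoid $o$. They partition $V$ into sets that are connected in $t^*$. Every blossom containing $o$ is a union of atoms, so height is constant on each atom.

A set is **closed** if it is a union of atoms and no arc of $t^*$ enters it. A **jump** is an arc outside $t^*$ that leaves some closed set.

The **pieces** at level $\theta$ are the connected components that remain when $C(\theta)$ is deleted from $t^*$. They are unions of atoms. The one containing ROOT is the *root piece*, and the others are *hanging*. The only arc of $t^*$ that leaves $C(\theta)$ enters the root piece. This gives a second fact.

**(P)** *Every hanging piece is closed. It is left by exactly one arc of $t^*$, which ends in $C(\theta)$. The complement of the root piece is also closed.*

In particular, any arc from a hanging piece to another piece at the same level is a jump.

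**Lemma 3.** *For every real $\alpha$ and integer $\lambda\ge1$, the tree $t$ has at most $2(\lambda+5)\ell+3$ jumps whose tails have height in $[\alpha,\alpha+\lambda\Delta]$.*

*Proof.* By (C), at most three of these jumps end above $\alpha+(\lambda+1)\Delta$. Discard them.

Contract the atoms in $t^*$ to obtain a rooted tree. A jump leads from an atom to a proper ancestor or to an incomparable atom. It therefore leads to an earlier atom in the left-to-right preorder or in the right-to-left preorder. Fix a preorder that works for at least half of the remaining jumps, and let $N$ be the set of jumps for which it works.

For $I\subseteq N$ we build a tree $t_I$. An atom that contains no tail of $I$ keeps its arcs from $t^*$. In any other atom, use the arcs of $I$ and apply Lemma 1, with $Q$ the set of their tails in that atom. All arcs between atoms lead to earlier atoms, so $t_I$ is a tree. All of them belong to $t^*\cup I$, so different sets $I$ give different trees.

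Let $I_B$ be the set of arcs of $I$ with tail in $B$. A blossom $B$ that avoids $o$ lies inside an atom, and $t_I$ leaves it $\max(1,|I_B|)$ times. A blossom that contains $o$ is left only by arcs of $I$ and by at most one arc of $t^*$. Writing $x_+=\max(x,0)$, we obtain from (3) that
$$\gamma(t_I)\le g(I):=\sum_{(a,b)\in I}\big(r(a,b)+(h(b)-h(a))_+\big)+\sum_{|B|>1,\ o\notin B}y_B\,(|I_B|-1)_+ .$$

The function $g$ is monotone, and it is superadditive on disjoint sets. By (3) and (4),
$$g(N)\le\gamma(t)+(\lambda+3)\Delta\le(\lambda+5)\Delta.$$
Suppose $N$ contains $\lambda+5$ disjoint groups of $\ell$ arcs. Then some group has $g\le\Delta$, and its subsets give $2^\ell>K$ trees of excess at most $\Delta$. This is a contradiction, so $|N|<(\lambda+5)\ell$. ∎

### 4.3 A Cut That Every Good Tree Crosses Rarely

By (4), each good tree leaves $C(\theta)$ rarely for most values of $\theta$. That is not enough, because we need one cut for all good trees. At any given level, some tree may have a path that weaves between $C(\theta)$ and many small pieces. We deal with this by postponing the cut inside small pieces.

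**Lemma 4.** *For every $\theta$ there is a set $X(\theta)$, independent of $t$, such that $C(\theta)\subseteq X(\theta)\subseteq C(\theta+L\Delta)$ and $\mathrm{out}_t(X(\theta))=O(L\ell^2)$.*

*Proof.* Write $\theta_i=\theta+i\Delta$. At level $\theta_0$, declare the root piece *removed*, if there is one, and all other pieces *open*. For $i=1,\dots,L$, consider each open piece of level $\theta_{i-1}$ and the pieces of level $\theta_i$ inside it, if any. Declare a largest one removed and the others open. Let $X=X(\theta)$ be the set of nodes that lie in no removed piece.

An open piece of level $\theta_i$ has at most $n/2^i$ nodes, so there is none at level $\theta_L$. The two inclusions follow.

Let $(a,b)\in t$ leave $X$. Then $h(a)\le\theta_L$ and $h(b)>\theta_0$. By (C), at most three such arcs have $h(a)\le\theta_{-1}$. By Lemma 3, $O(L\ell)$ of the others are jumps. It remains to count the arcs that leave $X$ and are not jumps.

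By (P), at most one of them enters the root piece of level $\theta_0$. Each of the others enters a removed piece of some level $\theta_i$ with $i\ge1$; call it an *$i$-entry*. An $i$-entry has $h(a)\le\theta_i$. Otherwise $a$ would lie in a different piece of level $\theta_i$. That piece would be hanging, since $X$ avoids the root piece, and so the arc would be a jump.

Thus all $i$-entries leave $C(\theta_i)$, which is a blossom if there are any. By Lemma 2 they lie on $\ell$ paths. It now suffices to show that one directed path of $t$ contains $O(\ell)$ $i$-entries.

A *segment* of the path runs from one $i$-entry to the next and includes both. The odd-numbered segments are arc-disjoint, and so are the even-numbered ones. Call a segment *quiet* if it has no jump and all its heights lie in $(\theta_{i-1},\theta_{i+1}]$. A segment that is not quiet is of one of three kinds:

- It visits a height at most $\theta_{i-1}$. It ends above $\theta_i$, so by (C) there are at most six such segments.
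- It visits a height above $\theta_{i+1}$. It starts at height at most $\theta_i$, so again there are at most six.
- It contains a jump whose tail has height in $(\theta_{i-1},\theta_{i+1}]$. By Lemma 3 there are $O(\ell)$ such segments.

Consider a quiet segment. Its first arc enters a removed piece $Y$, which lies in an open piece $Y'$ of level $\theta_{i-1}$. Both pieces are hanging. Before its last arc the segment must leave $Y$, and by (P) it does so along the unique arc of $t^*$ out of $Y$. It cannot leave $Y'$, since that requires a jump or a visit to $C(\theta_{i-1})$. The only removed piece of level $\theta_i$ in $Y'$ is $Y$, so the last arc enters $Y$ again.

Two consecutive quiet segments would therefore traverse the same arc out of $Y$ twice, which a path in a tree cannot do. Hence the path has $O(\ell)$ segments. Summing over $\ell$ paths and $L$ levels completes the proof. ∎

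### 4.4 Constructing the Order

*Proof of Theorem 1.* We may assume that $t^*$ has one arc into ROOT. Otherwise add a new ROOT as in Section 2, and delete the extra word from the final order.

We show how to split any set $U$ of at least two words into an ordered list of parts, each of size at most $|U|/2$, so that $t$ has $O(L\ell^2)$ arcs from earlier to later parts.

Let $o$ be a deepest word whose subtree in $t^*$ contains more than half of $U$. Every component of $t^*-o$ then contains at most half of $U$. Define heights from $o$, and let $\mu$ be the upper median of the heights in $U$, which is finite. Put
$$\theta^-=\mu-(L+1)\Delta,\qquad X^-=X(\theta^-),\qquad X^+=X(\mu).$$
Lemma 4 gives $C(\theta^-)\subseteq X^-\subseteq C(\mu-\Delta)$ and $C(\mu)\subseteq X^+\subseteq C(\mu+L\Delta)$. The parts are, in order:

1. the set $U\cap X^-$;
2. the intersections of $U\cap(X^+\setminus X^-)$ with the pieces of level $\theta^-$, with the root piece last;
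3. the set $U\setminus X^+$.

The first and last parts have size at most $|U|/2$ by the choice of $\mu$. The middle parts do by the choice of $o$.

An arc from an earlier to a later part leaves $X^-$, leaves $X^+$, or joins two middle parts. In the last case it is a jump whose tail has height in $[\theta^-,\mu+L\Delta]$. Lemmas 3 and 4 bound the total by $O(L\ell^2)$.

Starting from the set of all words, split recursively down to singletons. Fix a position $j$ in the resulting order. An arc $(a,b)$ with $a\le j<b$ goes from an earlier to a later part of some set $U$ that has words on both sides of this position. There are at most $L$ such sets, so the width is $O(L^2\ell^2)$.

There are fewer than $n$ splits, and each can be computed in $O(n^2)$ time. ∎

### 4.5 Choosing $\Delta$

Call $\Delta$ *suitable* for $K$ if at most $K$ trees have excess at most $\Delta$, and every tree of rank at most $K$ has excess at most $2\Delta$.

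The *candidates* are the numbers $2^ix$, where $i$ is an integer with $-1\le i\le2\log_2n$, and $x$ is a positive reduced cost or a positive $y_B$ with $|B|>1$. If there is no such $x$, the only candidate is $1$. There are $O(n^2\log n)$ candidates.

**Lemma 5.** *For every $K$, either no tree has rank at most $K$, or some candidate is suitable.*

*Proof.* Let $\Delta^*$ be the largest excess of a tree with rank at most $K$. At most $K$ trees have excess at most $\Delta^*$. If $\Delta^*=0$, the smallest candidate is suitable, because by (3) it is below every positive excess.

Otherwise, (3) writes $\Delta^*$ as a sum of at most $n+(n-1)^2\le n^2$ of the numbers $x$, with repetitions. The largest of them satisfies $x\le\Delta^*\le n^2x$. So some candidate has $\Delta\le\Delta^*\le2\Delta$. ∎

**Corollary.** *For every weighted graph and every $K$, there is one word order in which all trees of rank at most $K$ have width $O(\log^2n\,\log^22K)$.*

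Some dependence on $K$ is necessary. In the complete graph with unit weights, all trees have rank $K=(n+1)^{n-1}$. In any order, attaching every other word to the last one gives width $n-1=\Omega(\log K/\log\log K)$.

## 5 Conditioning on a Prefix

Number the words in the chosen order. A **condition** $\sigma$ of length $j$ fixes the parents of words $1,\dots,j-1$ and restricts the parent of word $j$ to an interval. It is *complete* if this interval is a single node. Let $Z(\sigma)$ be the total weight of the trees that satisfy $\sigma$. Let $c(\sigma)$ be one plus the number of words before $j$ whose fixed parent comes after $j$.

The arcs out of the words after $j$ do not depend on $\sigma$. We can therefore eliminate those words in advance, for all conditions at once.

### 5.1 Eliminating and Inserting a Word

Consider the random walk that moves from $a$ to $b$ with probability proportional to $\phi(a,b)$. It reaches ROOT almost surely. For a set $S\ni0$, let $H_S(x,u)$ be the probability that $u$ is the first node of $S$ visited by the walk from $x$, counting time zero.

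Let $\phi^\sigma$ be $\phi$ with the arcs forbidden by $\sigma$ set to zero. For $S\supseteq[0,j]$, define a graph on $S$ by
$$W_S(a,u)=\sum_x\phi^\sigma(a,x)H_S(x,u).$$
Let $Z_S$ be the total weight of its trees; loops play no role. Then $W_V=\phi^\sigma$ and $Z_V=Z(\sigma)$. The rows with $a>j$ do not depend on $\sigma$.

Let $v\notin S$ and $S'=S\cup\{v\}$. Put $d_S(v)=\sum_{u\in S}W_{S'}(v,u)$, which is positive and independent of $\sigma$. Splitting the walk at its visits to $v$ gives, for $u\in S$,
$$H_S(v,u)=\frac{W_{S'}(v,u)}{d_S(v)},\qquad H_S(x,u)=H_{S'}(x,u)+H_{S'}(x,v)H_S(v,u),\tag{5}$$
and hence
$$W_S(a,u)=W_{S'}(a,u)+W_{S'}(a,v)H_S(v,u).\tag{6}$$

The following procedure turns a tree on $S$ into a tree on $S'$.

> **Algorithm 1: INSERT$(v)$**
> 1. Mark each arc $(a,u)$ independently with probability $1-W_{S'}(a,u)/W_S(a,u)$.
> 2. Delete the marked arcs. Let $F_0$ be the component of ROOT in the remaining forest $F$.
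> 3. If no arc was marked, draw the parent of $v$ from $H_S(v,\cdot)$. Otherwise take the marked arc $(a,u)$ with the smallest $a$ among those with $u\in F_0$, and attach $v$ to $u$.
> 4. Attach the tails of all marked arcs to $v$.

**Lemma 6.** *We have $Z_{S'}=d_S(v)Z_S$. If the input of INSERT is distributed in proportion to its $W_S$-weight, then the output is distributed in proportion to its $W_{S'}$-weight.*

*Proof.* Expand the weight of each tree on $S$ by (6), letting marked arcs take the second term. Fix the set $A$ of marked tails and the unmarked forest $F$, and put
$$\omega=\prod_{(a,u)\in F}W_{S'}(a,u)\prod_{a\in A}W_{S'}(a,v).$$
The marked arcs must join the components of $F$ into a tree rooted at $F_0$. Apply (2), taking the $q_i$ to be the masses of these components under $H_S(v,\cdot)$. They sum to one, so the pair $(A,F)$ has total weight $\omega H_S(v,F_0)$.

Trees on $S'$ correspond bijectively to triples $(A,F,u)$, where $A$ is the set of children of $v$ and $u\in F_0$ is its parent. By (5), such a tree has weight $d_S(v)\,\omega H_S(v,u)$. Summing over the triples proves the first claim.

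For the second claim, it suffices that step 3 chooses $u$ with probability $H_S(v,u)/H_S(v,F_0)$ given $(A,F)$. This is clear if $A$ is empty. Otherwise, condition also on the component into which each marked arc points. This determines the tail $a$ selected in step 3. The endpoints of the marked arcs are then independent, each with law $H_S(v,\cdot)$ conditioned on its component. So the selected endpoint has the required law. ∎

### 5.2 Tables Shared by All Conditions

A *block* is a non-empty set of the form $(i2^s,(i+1)2^s]\cap[1,n]$ for integers $i\ge0$ and $0\le s\le L$. Draw an independent uniform permutation of each block. For every block and every $m\ge0$, form the set $S$ of all nodes before the block together with the first $m$ nodes of its permutation.

For each of these $O(n\log n)$ sets, store $H_S$ and the unconditioned $W_S$. By (5) and (6), removing one node from $S$ takes $O(n^2)$ time. We first compute the tables for all sets $[0,j]$, and then work backwards through each permutation. The total time is $O(n^3\log n)$.

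For each $j$, also store the product $\prod_{v>j}d_{[0,v-1]}(v)$ and all partial sums $\sum_{x\le z}\phi(j,x)H_{[0,j]}(x,u)$.

**Lemma 7.** *Let $c=c(\sigma)$. The value $Z(\sigma)$ can be computed in $O(nc+c^3)$ time. If $\sigma$ is complete and $Z(\sigma)>0$, a tree satisfying $\sigma$ can be sampled in proportion to its weight. The sample is exact for every choice of the permutations. Averaged over them, the expected time is $O(nc+c^3+n\log^3n)$.*

*Proof.* In the graph $W_{[0,j]}$, a word before $j$ whose fixed parent lies in $[0,j]$ has only that one arc. If these arcs contain a cycle, then $Z(\sigma)=0$. Otherwise contract them, keeping the product of their weights. This leaves ROOT and $c$ other nodes.

The rows of the $c$ remaining words are read from the tables and summed over components in $O(nc)$ time. The Matrix-Tree Theorem gives $Z_{[0,j]}$ in $O(c^3)$ further time. By Lemma 6, multiplying by the stored product gives $Z(\sigma)$.

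To sample, draw a tree of the contracted graph in $O(c^3)$ time. For each of its arcs, draw an endpoint in the target component in proportion to $W_{[0,j]}$. This gives an exact sample on $[0,j]$. Split $(j,n]$ into $O(\log n)$ blocks, and take them from left to right. Within each block, INSERT the nodes in the order of its permutation. All intermediate sets have tables, and Lemma 6 shows that the result is exact.

To make the insertions fast, we do not test every arc at every step. An arc $(a,u)$ present at $S$ stays unmarked up to a later set $S''$ with probability $W_{S''}(a,u)/W_S(a,u)$, because the probabilities in step 1 telescope. Each such entry is available in constant time. When an arc is created, we therefore draw by binary search the step at which it will be marked, if any.

We keep the forest in a dynamic tree structure, which supports linking, cutting and finding roots in $O(\log n)$ amortized time (Sleator and Tarjan, 1983). Draws from $H_S(v,\cdot)$ use precomputed cumulative sums. Apart from $O(n\log n)$ initial work, an insertion then costs $O((1+|A|)\log n)$, where $A$ is the set of children of $v$ just after the insertion.

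Let $v$ be the $m$-th node inserted from its block, and condition on the set $S'$. Then $v$ is uniform among $m$ nodes. By Lemma 6, the law of the tree on $S'$ does not depend on which of them came last. Hence $\mathbb E|A|\le n/m$. Summing over $m$ and over the $O(\log n)$ blocks gives expected time $O(n\log^3n)$. ∎

## 6 Sampling Without Replacement

Put $K=2k$ and $\Lambda=\log n\,\log2k$. Let $w=O(\Lambda^2)$ be the width bound of Theorem 1 for this $K$.

### 6.1 Excluding Trees of Small Width

Following Shi et al. (2020) and Stanojević (2022), we keep the excluded trees in a trie. We encode a tree by writing its parents in binary, in the chosen word order. Every prefix of this string of $O(n\log n)$ bits is a condition.

Each trie node records the number and the total weight of the trees below it. It does not record $Z(\sigma)$, so adding a tree takes only $O(n\log n)$ time.

**Lemma 8.** *Suppose the trie holds a set $E\subsetneq T$ of at most $k$ trees, each of width at most $w$. A tree of $T\setminus E$ can be sampled in proportion to its weight in expected time $O(n\Lambda^3+\Lambda^7)$, averaged as in Lemma 7.*

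*Proof.* For a bit prefix $\sigma$, let $f(\sigma)$ be $Z(\sigma)$ minus the weight of the trees of $E$ that extend it. This is the weight of the allowed trees below $\sigma$, so it is the sum of $f$ over the two children of $\sigma$.

Start at the empty prefix. If the current prefix $\sigma_0$ has excluded trees below it, repeatedly follow a child that holds at least half of them. This gives a path $\sigma_0,\dots,\sigma_m$ ending at a tree of $E$. Along it, $f$ is non-increasing and $f(\sigma_m)=0$.

Using one uniform number and binary search, choose $i$ with probability $(f(\sigma_i)-f(\sigma_{i+1}))/f(\sigma_0)$. Move to the sibling of $\sigma_{i+1}$. Its value of $f$ is exactly this numerator, so the move has the correct probability. It also holds at most half of the excluded trees below $\sigma_0$.

After $O(\log2k)$ rounds, no excluded tree extends the current prefix. Draw the remaining bits of the current word using $Z$, and finish the tree with Lemma 7.

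Following the paths takes $O(n\Lambda)$ time, and $Z$ is evaluated $O(\Lambda)$ times. In every condition used, the parents before the current word, if there are any, agree with a tree of $E$. Hence $c(\sigma)\le w+1$, and Lemma 7 gives the bound. ∎

### 6.2 The Algorithm

A sampled tree may have large rank and large width. Such a tree is light compared with the remaining weight, so we can afford to reject it whenever it reappears. Only heavy trees go into the trie. We do not know a suitable $\Delta$ in advance, so we search for one while sampling.

> **Algorithm 2: ORDERED-SWOR**
> 1. Reweight the arcs into ROOT. Compute the blossoms and the candidates. Set $E\leftarrow\emptyset$ and $M\leftarrow\sum_{t\in T}\phi(t)$.
> 2. Let $\Delta$ be the median candidate. Build its word order and the tables.
> 3. Repeat $k$ times:
>    - (a) Add to $E$ every earlier output $t$ with $\phi(t)>M/k$.
>    - (b) While some $t\in E$ has width above $w$, do the following. If $\gamma(t)>2\Delta$, discard the candidates that are at most $\Delta$; otherwise discard those that are at least $\Delta$. Let $\Delta$ be the median remaining candidate, and rebuild the order, the tables and the trie.
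>    - (c) Draw $t$ from $T\setminus E$ by Lemma 8 until it is a dependency tree that has not been output.
>    - (d) Output $t$ and set $M\leftarrow M-\phi(t)$.

**Theorem 2.** *For all non-negative weights and all $k\le|D|$, ORDERED-SWOR is an unbiased sampler of $k$ dependency trees without replacement. Its expected runtime is*
$$O(n^3\log^2n+kn\Lambda^3+k\Lambda^7)=\tilde O(n^3+kn).$$

*Proof.* The variable $M$ is the total weight of the trees of $T$ that have not been output. It only decreases, so every $t\in E$ has $\phi(t)>M/k$. Fewer than $k$ trees that have not been output can weigh that much, and at most $k$ trees have been output. Thus every tree of $E$ has rank at most $K$.

*Step (b) rebuilds $O(\log n)$ times in total.* If $E$ is ever non-empty, Lemma 5 supplies a suitable candidate $\Delta^\circ$. Suppose $t\in E$ has width above $w$. If $\gamma(t)>2\Delta$, then $\Delta<\Delta^\circ$, because $\gamma(t)\le2\Delta^\circ$. Otherwise Theorem 1 implies that more than $K$ trees have excess at most $\Delta$, so $\Delta>\Delta^\circ$. Hence $\Delta^\circ$ is never discarded, while each rebuild halves the number of candidates.

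*The outputs are unbiased.* The set $E$ contains only earlier outputs. Step (c) therefore samples in proportion to $\phi$ from a superset of the remaining dependency trees, and it accepts exactly those trees.

*Step (c) needs at most four draws on average.* Each earlier output outside $E$ weighs at most $M/k$, so $T\setminus E$ weighs at most $2M$. At least one dependency tree remains, so by (1) the remaining dependency trees weigh at least $M/2$. A draw is thus accepted with probability at least $1/4$.

*Total time.* The law of each draw is the same for every choice of the block permutations. So the sequence of orders and conditions passed to Lemma 7 is independent of those permutations, and its averaged bound applies to every call. The draws take $O(kn\Lambda^3+k\Lambda^7)$ expected time.

A second trie, in the original word order, detects repetitions in $O(n\log n)$ time per draw. A heap implements step (a). The width of a tree takes $O(n)$ time to compute, and it is checked only when the tree enters $E$ or the order changes. Each rebuild costs $O(n^3\log n+kn\log n)$. Adding these terms gives the stated bound. ∎

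## 7 Conclusion

The order of the words does not affect the distribution of an auto-regressive tree sampler, but it can greatly reduce the cost. We have shown that (1) all of the best trees of a weighted graph have polylogarithmic width in one common order, (2) their prefixes can be handled with shared tables, and (3) this lowers the cost of sampling without replacement from $O(kn^3)$ to $\tilde O(n^3+kn)$. For $k\ge n^2$, this matches the size of the output up to powers of $\log(nk)$.

## Limitations

Our results are theoretical, and we report no experiments. The logarithmic factors are large, so we do not expect a speedup at ordinary sentence lengths. The tables need $O(n^3\log n)$ memory, and the runtime bound holds only in expectation. The bound on the width is informative only when $\log k$ is small compared with $\sqrt n$.

Like the earlier SWOR algorithms, ours assumes exact arithmetic and subtracts the weight of excluded trees from a partition function. We have not analysed its behaviour in floating point.

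We do not know whether the cubic preprocessing is necessary. There is also a gap between the upper bound $O(\log^2n\,\log^2K)$ on the width and the lower bound $\Omega(\log K/\log\log K)$.
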